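\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bff}{\boldsymbol f}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bo}{\boldsymbol 0}
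\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}

\begin{document}

\title{Sharp constants in the sparse Minkowski theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noise that an $m\times d$ sensing matrix $A$ tolerates in integer sparse
recovery is governed by the infimum of $\|A\bx\|$ over nonzero $s$-sparse integer
vectors. Fukshansky, Needell and Sudakov gave a determinantal upper bound for
this quantity when $s=m$. We study how far such bounds can be improved for
$2\le s\le m\le d$. Applying Hermite's constant to a single well-chosen support
gives a simple bound. We construct matrices showing that this bound is
asymptotically sharp whenever $(m-s)/\log(ed/s)\to\infty$. For $s\le m/2$ it is
sharp up to a constant factor if and only if $\log(d/s)=O(m)$. For $s=m$ we
express the optimal constant exactly through Hermite's constant and a
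Heilbronn-type constant, and we evaluate the latter when $m=2$ or $d\le m+2$.
The construction is elementary. It perturbs and rescales one row of a matrix so
that the lattices generated by all $\binom ds$ sets of $s$ columns simultaneously
approach arbitrary prescribed shapes.
\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing, a signal $\bx\in\RR^d$ with few nonzero entries is to be
found from a short vector of measurements
\[
\bb=A\bx+\be\in\RR^m,
\]
where $A$ is a known matrix and $\be$ is unknown noise \cite{FR}. For signals
with integer entries, exact recovery is a packing problem. Write $\ZZ^d_s$ for
the set of integer vectors with at most $s$ nonzero entries, $\|\cdot\|$ for the
Euclidean norm, and
\[
\mu_s(A)=\inf\{\|A\bx\| : \bo\ne\bx\in\ZZ^d_s\}.
\]
Every signal in $\ZZ^d_{\lfloor s/2\rfloor}$ is determined by $\bb$ provided that
$\|\be\|<\mu_s(A)/2$.

This framework is due to Fukshansky, Needell and Sudakov \cite{FNS}. They
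constructed matrices with small entries and $\mu_m(A)\ge1$, a line of work
continued in \cite{Kon,KS,FSSZ}. To describe the limits of the framework they
proposed sparse analogues of Minkowski's theorems, leading to the inequality
\begin{equation}\label{fns}
\mu_m(A)\le\sqrt m\,\det(AA^\top)^{1/2m}
\end{equation}
for matrices of rank $m$ (see \cite[Theorem 2.4]{FNS} and Remark~\ref{inverse}
below). Later work on sparse geometry of numbers bounds sparse successive minima
in terms of the rational structure of a lattice \cite{FGK} and produces sparse
bases of small height \cite{FF}. To our knowledge, the best constant in an
inequality of the form \eqref{fns} has not been studied.

Each of the $\binom ds$ supports gives a lattice, and $\mu_s(A)$ is large only if
none of these lattices has a short vector. The matrix has just $md$ entries, so
one might expect that some of the lattices must be poor packings, and that a
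sparse Minkowski theorem should gain from this. We show that there is no such
gain. The shapes of the lattices can be prescribed independently, to any
accuracy, and only their determinants constrain one another. This reduces the
search for the best constant to a question about volumes, which we answer
asymptotically when $m-s$ is large compared with $\log(ed/s)$.

\section{Problem formulation and main results}

Throughout, $2\le s\le m\le d$ and logarithms are natural. Let $\cJ$ be the family
of $s$-element subsets of $\{1,\dots,d\}$. For $I\in\cJ$, let $A_I$ consist of the
columns of $A$ indexed by $I$, and put $\vol(A_I)=\det(A_I^\top A_I)^{1/2}$. The
quadratic mean of these volumes is
\[
V_s(A)=\Bigg(\binom ds^{-1}\sum_{I\in\cJ}\vol(A_I)^2\Bigg)^{1/2}
=\Bigg(\binom ds^{-1}e_s(AA^\top)\Bigg)^{1/2}.
\]
Here $e_s$ is the $s$-th elementary symmetric function of the eigenvalues, so
$e_m(AA^\top)=\det(AA^\top)$.

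Let $\gamma_s$ be Hermite's constant, the largest squared minimal norm of a
lattice of rank $s$ and determinant $1$. It satisfies $cs\le\gamma_s\le s$ for an
absolute constant $c>0$ \cite{Cas}. Considering only a support of least volume,
we get
\begin{equation}\label{basic}
\mu_s(A)\le\sqrt{\gamma_s}\,\min_{I\in\cJ}\vol(A_I)^{1/s}
\le\sqrt{\gamma_s}\,V_s(A)^{1/s}.
\end{equation}
(If some volume vanishes, then $\mu_s(A)=0$ by Minkowski's theorem.) For $s=m$
this already improves \eqref{fns} by the factor $\binom dm^{-1/2m}$. We ask how
much more can be gained.

\begin{prob}
Determine
\[
\rho(s,m,d)=\sup_A\frac{\mu_s(A)}{\sqrt{\gamma_s}\,V_s(A)^{1/s}},
\]
where $A$ ranges over real $m\times d$ matrices of rank at least $s$.
\end{prob}

Thus $\rho\le1$ is the smallest factor that can be inserted on the right of
\eqref{basic}. The ratio is invariant under scaling, and it is continuous where
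it is positive, so restricting to integer matrices does not change $\rho$. Our
main estimate is uniform in all three parameters.

\begin{thm}\label{main}
For all $2\le s\le m\le d$,
\begin{equation}\label{near1}
\rho(s,m,d)\ge1-10\sqrt{\frac{\log(ed/s)}{m-s+1}}
\end{equation}
and
\begin{equation}\label{twosided}
\frac1{30}\Big(\frac sd\Big)^{\frac1{m-s+1}}\le\rho(s,m,d)
\le80\Big(\frac sd\Big)^{\frac{s-1}{sm}}.
\end{equation}
In particular, $\rho\to1$ whenever $(m-s)/\log(ed/s)\to\infty$. In the range
$s\le m/2$, $\rho$ is bounded away from $0$ if and only if $\log(d/s)=O(m)$.
\end{thm}

\noindent
We prove the lower bounds in Section~\ref{random} and the upper bound in
Section~\ref{volumes}. In the case $s=m$ of \eqref{fns} there is an exact
formula. Define
\[
h(m,d)=\max_A\frac{\min_{|I|=m}|\det A_I|}{V_m(A)},
\]
where $A$ ranges over real $m\times d$ matrices of rank $m$. The ratio depends
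only on the row space of $A$, so the maximum exists. Its definition makes no
reference to integer points.

\begin{thm}\label{exact}
For all $2\le m\le d$ we have $\rho(m,m,d)=h(m,d)^{1/m}$. That is, the best
constant that can replace $\sqrt m$ in \eqref{fns} is
\begin{equation}\label{best}
\sqrt{\gamma_m}\;h(m,d)^{1/m}\binom dm^{-1/2m}.
\end{equation}
If $A\bx$ is measured in the sup-norm, the best constant is \eqref{best} without
the factor $\sqrt{\gamma_m}$. Moreover, $h(m,d)=1$ if $d\le m+1$, and
\[
h(m,d)=\sqrt{\frac{2(d-1)}d}\,\sin\frac\pi d\qquad\text{if $m=2$ or $d=m+2$.}
\]
\end{thm}

For fixed $s$ and $m$, the decay of $\rho$ is a classical question in discrete
geometry. Let $\Delta_{s,m-1}(d)$ be the largest $\Delta$ for which there are $d$
points in $[0,1]^{m-1}$, every $s$ of which span a simplex of $(s-1)$-dimensional
volume at least $\Delta$. Estimating $\Delta_{3,2}$ is Heilbronn's triangle
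problem; see \cite{Lef,Zak} for the general case.

\begin{thm}\label{heilbronn}
There are $c_m,C_m>0$ such that, for $2\le s\le m$ and $d\ge2ms$,
\[
c_m\,\Delta_{s,m-1}(d)\le\rho(s,m,d)^s\le
C_m\,\Delta_{s,m-1}\big(\lceil d/2m\rceil\big).
\]
\end{thm}

\noindent
Theorems~\ref{exact} and~\ref{heilbronn} are proved in Section~\ref{volumes}. We
now describe the construction behind the lower bounds. Call two Euclidean
lattices of the same rank \emph{$\varepsilon$-similar} if one is carried onto the
other by a linear map between their spans with condition number less than
$1+\varepsilon$.

\begin{thm}\label{shapes}
Let $A$ be a real $m\times d$ matrix in which every $s$ columns are linearly
independent, and whose first row $\bv$ has no zero entry. For each $I\in\cJ$ let
$\Lambda_I$ be any lattice of rank $s$, and let $\varepsilon>0$. Then for every
sufficiently large $L$ there is a row vector $\bw$ with
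$\|\bw-\bv\|<\varepsilon$ and the following property. If $\widetilde A$ is
obtained from $A$ by replacing $\bv$ with $L\bw$, then $\widetilde A_I\ZZ^s$ is
$\varepsilon$-similar to $\Lambda_I$ for all $I\in\cJ$.
\end{thm}

The closest earlier result that we know comes from the study of Lorentz gases.
Using Ratner's theorem, Marklof and Str\"ombergsson \cite[Theorem 9]{MS} showed
that pairwise incommensurable lattices become jointly equidistributed under a
common random rotation followed by a long stretch. Applied to the column lattices
of a generic matrix, their theorem implies Proposition~\ref{indep} below, and
Theorem~\ref{shapes} should be regarded as a variant of it. Our contributions are
the results on $\rho$ and an elementary proof of Theorem~\ref{shapes}, given in
Sections~\ref{lattices} and~\ref{row}, which uses congruences in place of ergodic
theory.

The construction also applies to a single measurement. In \cite[Remark 5]{FNS} an
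algebraic linear form is bounded below by a multiple of $|\bx|^{-d}$, where
$|\cdot|$ is the sup-norm. If the form may depend on a large bound for $|\bx|$,
then $d$ can be removed from both the exponent and the constant.

\begin{cor}\label{single}
Let $2\le s\le d$ and $\varepsilon>0$. For every integer
$T\ge T_0(s,d,\varepsilon)$ there is $\bw\in[-1,1]^d$ such that
\[
|\bw\cdot\bx|\ge(1-\varepsilon)\,T^{1-s}
\quad\text{for all nonzero $\bx\in\ZZ^d_s$ with $|\bx|\le T$.}
\]
For no integer $T\ge1$ can $1-\varepsilon$ be replaced by a number greater
than $s$.
\end{cor}

\begin{rem}\label{inverse}
The bound in \cite[Theorem 2.4]{FNS} is written as
$\sqrt m\,\det((A')^\top A')^{-1/2m}$, where $AA'=\II_m$. It equals the bound in
\eqref{fns} for the Moore--Penrose inverse $A'=A^\top(AA^\top)^{-1}$, and this is
how we read it. It is not valid for an arbitrary right inverse: for $A=(1\ \ 1)$
and $A'=(2\ \ {-1})^\top$ it would give $1\le5^{-1/2}$. We use no result of
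\cite{FNS} in our proofs.
\end{rem}

\section{Prescribing the column lattices}\label{lattices}

Let $\cL=\GL_s(\RR)/\GL_s(\ZZ)$ be the space of full-rank lattices in $\RR^s$. The
determinant and the minimum with respect to any norm are continuous on $\cL$. Let
$\Omega$ be the open set of real $s\times d$ matrices with no vanishing
$s\times s$ minor. Write $\Gamma(N)$ for the kernel of the reduction map
$\SL_s(\ZZ)\to\SL_s(\ZZ/N\ZZ)$. This map is surjective \cite[Lemma 1.38]{Shi}, and
$\Gamma(N)$ preserves every lattice lying between $N\ZZ^s$ and $\ZZ^s$.

Let $\mathcal Z$ be the closure in $\Omega\times\cL^{\cJ}$ of
\[
\mathcal Z_0=\big\{\big(B,(GB_J\ZZ^s)_{J\in\cJ}\big):
B\in\Omega,\ G\in\SL_s(\RR)\big\}.
\]
A \emph{transvection} is a matrix $\II_s+\bu\by^\top$ with $\by^\top\bu=0$. We
first move one lattice by a transvection while keeping all the others in place.
The move is a passage to a $p$-neighbour, in the spirit of Kneser \cite{Kne}, for
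a prime $p$ that divides only one minor.

\begin{lem}\label{move}
Let $B\in\Omega$, $I\in\cJ$, and let $S$ be a transvection. Put
$\Lambda_I=B_IS\ZZ^s$ and $\Lambda_J=B_J\ZZ^s$ for $J\ne I$. Then
$(B,(\Lambda_J)_J)\in\mathcal Z$.
\end{lem}

\begin{proof}
Since $\mathcal Z$ is closed, we may assume that $S=\II_s+\theta\bu\by^\top$, where
$\theta\in\RR$, $\bu,\by\in\ZZ^s$, $\by^\top\bu=0$, and $\bu$ has no zero
coordinate.

Choose an integer $s\times d$ matrix $E$ such that $E_I$ has kernel $\RR\bu$ and
$\det E_J\ne0$ for $J\ne I$. To do so, choose $E_I$ first. Any $s-1$ of its
columns are independent, because $\bu$ has no zero coordinate. Then add the other
columns one at a time, avoiding the span of every $s-1$ earlier columns.

Some entry of $E_I$ has a nonzero cofactor $c$. Let $p$ be a prime not dividing
$c\prod_{J\ne I}\det E_J$, and obtain $E'$ from $E$ by adding $p$ to that entry,
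so that $\det E'_I=pc$. For $t>0$ choose an integer matrix
$C\equiv E'\pmod{p^2}$ whose entries differ from those of $tB$ by at most $p^2$.
Then
\[
C_I\bu\equiv\bo\pmod p,\qquad \det C_I=pq\ \text{ with }p\nmid q,\qquad
p\nmid\det C_J\ \text{ for }J\ne I.
\]
Let $a$ be an integer nearest to $\theta p$, and put
$S_p=\II_s+(a/p)\bu\by^\top$. The matrix $C_IS_p$ is integral and has determinant
$pq$. Hence
\[
\Lambda=C_I\ZZ^s\qquad\text{and}\qquad\Lambda'=C_IS_p\ZZ^s
\]
both have index $p|q|$ in $\ZZ^s$. As $p\nmid q$, the image of $\Lambda$ in
$\FF_p^s$ is a hyperplane and
\begin{equation}\label{crt}
\Lambda=(\Lambda+p\ZZ^s)\cap(\Lambda+q\ZZ^s).
\end{equation}
The same holds for $\Lambda'$. The matrices $pS_p$ and $pS_p^{-1}$ are integral,
so $p\Lambda'\subseteq\Lambda$ and $p\Lambda\subseteq\Lambda'$. Since $p$ is
invertible modulo $q$, it follows that $\Lambda+q\ZZ^s=\Lambda'+q\ZZ^s$.

Let $N=|q\prod_{J\ne I}\det C_J|$, which is prime to $p$. The group
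$\SL_s(\FF_p)$ is transitive on hyperplanes. By the Chinese Remainder Theorem and
the surjectivity of reduction modulo $pN$, some $g\in\Gamma(N)$ maps
$\Lambda+p\ZZ^s$ onto $\Lambda'+p\ZZ^s$. This $g$ preserves $\Lambda+q\ZZ^s$, so
$g\Lambda=\Lambda'$ by \eqref{crt}. It also preserves $C_J\ZZ^s$ for every
$J\ne I$. Therefore $\mathcal Z_0$ contains the point with matrix $C/t$, with
lattice $(C_I/t)S_p\ZZ^s$ in position $I$, and with lattice $(C_J/t)\ZZ^s$ in each
position $J\ne I$. Let $t\to\infty$, and then let $p\to\infty$.
\end{proof}

\begin{prop}\label{indep}
Let $B\in\Omega$, and let $\Lambda_I\in\cL$ satisfy $\det\Lambda_I=|\det B_I|$ for
every $I\in\cJ$. Then $(B,(\Lambda_I)_I)\in\mathcal Z$.
\end{prop}

\begin{proof}
The set $\mathcal Z$ is preserved when one element of $\SL_s(\RR)$ is applied to
all the lattices at once. Fix $I\in\cJ$ and a transvection $T$, and let $T$ act on
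the lattice in position $I$ only. For $B\in\Omega$ and $G\in\SL_s(\RR)$ we have
$TGB_I=GB_IS$, where $S=(GB_I)^{-1}T(GB_I)$ is a transvection. By
Lemma~\ref{move}, followed by an application of $G$ to all the lattices, this
action maps $\mathcal Z_0$ into $\mathcal Z$. By continuity it maps $\mathcal Z$
into itself.

Transvections generate $\SL_s(\RR)$, which is transitive on lattices of a given
determinant. Starting from $(B,(B_I\ZZ^s)_I)$, we can therefore replace the
lattices by the $\Lambda_I$ one at a time without leaving $\mathcal Z$.
\end{proof}

\section{Rescaling one row}\label{row}

Proposition~\ref{indep} says nothing about the matrix $G$. To pass to $m>s$ we
need $G$ to be essentially
\[
D_L=\diag(L,1,\dots,1).
\]
We will arrange this by multiplying $G$ by an element of a congruence subgroup
that preserves all the column lattices.

\begin{lem}\label{cone}
For every $N\ge1$ and every singular real $s\times s$ matrix $X$, there are
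$g_t\in\Gamma(N)$, $t>0$, with $g_t/t\to X$ as $t\to\infty$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of matrices whose distance from $t^{-1}\Gamma(N)$
tends to $0$. It is closed. It is also closed under multiplication, as one sees
from the products $g_{\sqrt t}\,g'_{\sqrt t}$. If $X$ is rational and nilpotent,
choose an integer $k\ge1$ with $kX/N$ integral. Then
$g_t=\II_s+k\lfloor t/k\rfloor X$ shows that $X\in\mathcal C$. A real nilpotent
matrix is conjugate to its Jordan form, and hence is a limit of rational
nilpotent matrices. So $\mathcal C$ contains the closure $\mathcal P$ of the set
of products of real nilpotent matrices.

It is known that singular matrices are products of nilpotent ones (cf.\
\cite{Wu}); we check the weaker fact that they lie in $\mathcal P$. This set is
closed under multiplication, conjugation and transposition. Let $R$ have ones
immediately above the diagonal and zeros elsewhere. For an upper triangular
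$(s-1)\times(s-1)$ matrix $Y$,
\[
\diag(0,Y)=R^\top\cdot\big(R\,\diag(0,Y)\big)
\]
is a product of two strictly triangular matrices. Transposing gives the lower
triangular case. Products of a lower and an upper triangular matrix are dense, so
$\diag(0,Y)\in\mathcal P$ for every $Y$. The conjugates of these matrices include
all matrices with $0$ as a simple eigenvalue, and those are dense among the
singular matrices.
\end{proof}

We call a subset of $\cL$ a \emph{cone} if it is invariant under dilations.

\begin{prop}\label{onerow}
Let $\bv\in\RR^d$ be a row vector. For each $I\in\cJ$, let $U_I\subseteq\cL$ be a
nonempty open cone, and let $M_I$ be an $(s-1)\times s$ matrix such that
$\left(\begin{smallmatrix}\bv_I\\M_I\end{smallmatrix}\right)$ is invertible. Let
$\delta>0$. For every sufficiently large $L$ there is $\bw$ with
$\|\bw-\bv\|<\delta$ and
\[
\begin{pmatrix}L\bw_I\\M_I\end{pmatrix}\ZZ^s\in U_I\qquad\text{for all }I\in\cJ.
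\]
\end{prop}

\begin{proof}
Since every $\bv_I$ is nonzero, a generic choice of $s-1$ further rows completes
$\bv$ to a matrix $B^0\in\Omega$. For $B\in\Omega$ with first row $\bb$, write
\[
P_I(B)=\begin{pmatrix}\bb_I\\M_I\end{pmatrix}B_I^{-1}
=\begin{pmatrix}1&0\\\bc_I(B)&R_I(B)\end{pmatrix},\qquad
H_I(B)=\diag(1,R_I(B)).
\]
These matrices are continuous in $B$, and $H_I(B^0)$ is invertible. Choose an
open neighbourhood $O_I$ of $H_I(B^0)$ in $\GL_s(\RR)$ and a nonempty open cone
$W_I\subseteq\cL$ with $O_IW_I\subseteq U_I$.

A nonempty cone contains lattices of every determinant. By
Proposition~\ref{indep}, there are $B\in\Omega$ arbitrarily close to $B^0$ and
$G\in\SL_s(\RR)$ such that
\begin{equation}\label{open}
\|\bb-\bv\|<\delta,\qquad H_I(B)\in O_I,\qquad GB_I\ZZ^s\in W_I
\qquad(I\in\cJ).
\end{equation}
These conditions are open, so we may take $B$ rational. Then some $\Gamma(N)$
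preserves all the lattices $B_I\ZZ^s$.

Apply Lemma~\ref{cone} to $X=\diag(0,\II_{s-1})G$. We obtain $g_t\in\Gamma(N)$
with
\[
X_t:=\frac1t\,g_tG^{-1}=\begin{pmatrix}\alpha&\by^\top\\\bz&Y\end{pmatrix}
\longrightarrow\diag(0,\II_{s-1}),
\]
where the blocks depend on $t$. Put $L=t^s$, so that $\det X_t=1/L$. For large
$t$ the block $Y$ is invertible and $\alpha-\by^\top Y^{-1}\bz=1/(L\det Y)$. Hence
\[
X_t=K_t^{-1}D_L^{-1}K'_t,\qquad
K_t^{-1}=\begin{pmatrix}1&\by^\top Y^{-1}\\0&\II_{s-1}\end{pmatrix},\qquad
K'_t=\begin{pmatrix}1/\det Y&0\\\bz&Y\end{pmatrix},
\]
and both $K_t$ and $K'_t$ tend to $\II_s$. Equivalently,
$D_LK_t=tK'_tGg_t^{-1}$.

Let $\bw$ be the first row of $K_tB$. It tends to $\bb$. Since $g_t$ preserves
$B_I\ZZ^s$,
\[
\begin{pmatrix}L\bw_I\\M_I\end{pmatrix}\ZZ^s
=D_LP_I(K_tB)K_tB_I\ZZ^s
=t\,\big[D_LP_I(K_tB)D_L^{-1}K'_t\big]\,GB_I\ZZ^s.
\]
Conjugation by $D_L$ divides the block $\bc_I$ by $L$, so the matrix in brackets
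tends to $H_I(B)\in O_I$. By \eqref{open}, the lattice lies in $U_I$ for all
large $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{shapes}]
Let $\widehat A$ consist of the last $m-1$ rows of $A$. The matrix $\widehat A_I$
is injective on the hyperplane $\ker\bv_I$. Choose an $(s-1)\times s$ matrix
$M_I$ with $\|M_I\bx\|=\|\widehat A_I\bx\|$ on this hyperplane. Then
$\left(\begin{smallmatrix}\bv_I\\M_I\end{smallmatrix}\right)$ is invertible.
Consequently, if $\delta$ is small, $\|\bw-\bv\|<\delta$ and $L\ge1$, we have
\[
Q_I(\bx):=L^2(\bw_I\bx)^2+\|M_I\bx\|^2\ge c\|\bx\|^2\qquad(\bx\in\RR^s).
\]
Here and below the constants depend only on $A$ and the $M_I$. The quadratic form
\[
\|\widetilde A_I\bx\|^2-Q_I(\bx)=\|\widehat A_I\bx\|^2-\|M_I\bx\|^2
\]
vanishes on $\ker\bv_I$, so it is divisible by $\bv_I\bx$. Its absolute value is
therefore at most
\[
C|\bv_I\bx|\,\|\bx\|\le C\big(|\bw_I\bx|+\delta\|\bx\|\big)\|\bx\|
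\le C'(L^{-1}+\delta)\,Q_I(\bx).
\]
Thus the natural map from
$\left(\begin{smallmatrix}L\bw_I\\M_I\end{smallmatrix}\right)\ZZ^s$ to
$\widetilde A_I\ZZ^s$ has condition number $1+O(L^{-1}+\delta)$. Now fix a
sufficiently small $\delta<\varepsilon$ and apply Proposition~\ref{onerow}, with
$U_I$ the open cone of lattices that are $(\varepsilon/2)$-similar to $\Lambda_I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{single}]
Let $0<\delta<1/2$. Apply Proposition~\ref{onerow} with
$\bv=(1-\delta,\dots,1-\delta)$ and $M_I=(\bo\ \ \II_{s-1})$. For each $U_I$ take
the set of lattices $\Lambda$ whose minimum in the sup-norm exceeds
$(1-\delta)(\det\Lambda)^{1/s}$, an open cone containing $\ZZ^s$. Define $L$ by
$T^s=(1-\delta)^s(1-2\delta)L$. For large $T$ we obtain
$\bw\in[1-2\delta,1]^d$. The resulting lattices have determinant at least
$(1-2\delta)L$, so
\[
\max\{L|\bw_I\bx|,\,|M_I\bx|\}>T\qquad\text{for all nonzero }\bx\in\ZZ^s.
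\]
If $|\bx|\le T$, this forces
$|\bw_I\bx|>T/L=(1-\delta)^s(1-2\delta)T^{1-s}$. Taking $\delta$ small proves the
first assertion.

For the second, fix $I$ and any $\bw\in[-1,1]^d$. The values of $\bw_I$ at the
points of $\{0,\dots,T\}^s$ lie in an interval of length $sT$. At two distinct
points they differ by at most $sT/((T+1)^s-1)\le sT^{1-s}$.
\end{proof}

\section{A probabilistic construction}\label{random}

Here we prove the lower bounds in Theorem~\ref{main}. By Theorem~\ref{shapes}, it
is enough to find points whose simplices have nearly equal volumes.

\begin{lem}\label{simplices}
Let $\bp_1,\dots,\bp_d\in\RR^{m-1}$. For $I\in\cJ$, let $\kappa_I$ be $(s-1)!$
times the $(s-1)$-dimensional volume of the simplex with vertices $\bp_j$,
$j\in I$. If all $\kappa_I$ are positive, then
\[
\rho(s,m,d)^{2s}\ge\frac{\min_I\kappa_I^2}{\binom ds^{-1}\sum_I\kappa_I^2}.
\]
\end{lem}

\begin{proof}
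Let $A$ have columns $\left(\begin{smallmatrix}1\\\bp_j\end{smallmatrix}\right)$.
Subtracting one column of $A_I$ from the others and using the Cauchy--Binet
formula, we see that $\kappa_I^2$ is the sum of the squares of those $s\times s$
minors of $A_I$ that use the first row. Apply Theorem~\ref{shapes}, taking every
$\Lambda_I$ to be a lattice that attains $\gamma_s$. Then
\[
\mu_s(\widetilde A)\ge(1+\varepsilon)^{-1}\sqrt{\gamma_s}\,
\min_I\vol(\widetilde A_I)^{1/s}.
\]
By Cauchy--Binet again, $\vol(\widetilde A_I)/L\to\kappa_I$ as $\varepsilon\to0$
and $L\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Random points are a standard tool in Heilbronn-type problems \cite{Lef}. We use
Gaussian points, to keep the constants independent of the dimension. Put
\[
n=m-s+1,\qquad\ell=\log(ed/s)\ge1,
\]
so that $\binom ds\le e^{s\ell}$. Let $\bp_1,\dots,\bp_d$ be independent standard
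Gaussian vectors in $\RR^{m-1}$.

Restrict the matrix with columns $\bp_j$, $j\in I$, to the hyperplane
$x_1+\dots+x_s=0$. In an orthonormal basis, the restriction is a standard
Gaussian $(m-1)\times(s-1)$ matrix, and $\kappa_I$ is $\sqrt s$ times its volume.
By Gram--Schmidt orthogonalization, $Z_I=\kappa_I^2/\EE\kappa_I^2$ is distributed
as $\prod_{\nu=n}^{m-1}Y_\nu$, where the $s-1$ factors are independent and
$\nu Y_\nu$ has the $\chi^2$ distribution with $\nu$ degrees of freedom. Let
$\overline Z$ be the average of the $Z_I$. By Lemma~\ref{simplices}, almost surely
\begin{equation}\label{ratio}
\rho^{2s}\ge\min_IZ_I\big/\overline Z.
\end{equation}

To prove \eqref{near1} we may assume $n\ge16\ell$, since otherwise the bound is
negative. For $\nu\ge n$ consider
\[
f(q)=\log\EE Y_\nu^q=\log\Gamma(\nu/2+q)-\log\Gamma(\nu/2)-q\log(\nu/2).
\]
We have $f(0)=f(1)=0$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$, we also have
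$f''\le8/\nu$ on $[-\nu/4,\infty)$. Hence
$f(q)\le4q(q-1)/\nu\le8q^2/\nu$ for $1\le|q|\le\nu/4$.

Take $q=\sqrt{n\ell}\in[1,n/4]$. Then $\EE Z_I^{\pm q}\le e^{8s\ell}$, and
$\EE\overline Z^{\,q}\le e^{8s\ell}$ by convexity. With $\eta=10\sqrt{\ell/n}$,
Markov's inequality gives
\[
\PP(Z_I\le e^{-s\eta})\le e^{-2s\ell},\qquad
\PP(\overline Z\ge e^{s\eta})\le e^{-2s\ell}.
\]
The probability that any of these events occurs is at most
$e^{-s\ell}+e^{-2s\ell}<1$. So \eqref{ratio} yields $\rho\ge e^{-\eta}\ge1-\eta$.

For the lower bound in \eqref{twosided}, let $n\ge1$ be arbitrary. The Chernoff
bound gives $\PP(Y_\nu\le y)\le(ey)^{\nu/2}$ for all $y>0$. In other words,
$(eY_\nu)^{\nu/2}$ stochastically dominates a uniform variable on $[0,1]$. For
$\nu>n$ this implies
\[
\EE Y_\nu^{-n/2}\le e^{n/2}\frac\nu{\nu-n}\le e^{n/2}(n+1)\le(4e)^{n/2}.
\]
Conditioning on all the factors except $Y_n$, we obtain
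\[
\PP(Z_I\le z)\le(ez)^{n/2}\prod_{\nu=n+1}^{m-1}\EE Y_\nu^{-n/2}
\le\big((4e)^sz\big)^{n/2}.
\]
Take $z=(4e)^{-s}e^{-2s(\ell+1)/n}$. Then $\min_IZ_I\le z$ with probability at
most $e^{-s}<1/2$, while $\overline Z\le2$ with probability at least $1/2$. By
\eqref{ratio},
\[
\rho\ge(z/2)^{1/2s}\ge2^{-1/4}(4e)^{-1/2}e^{-2}(s/d)^{1/n}
\ge\tfrac1{30}(s/d)^{1/n}.\qedhere
\]
\end{proof}

\begin{rem}\label{conditioning}
Our matrices have one very large row, and we give no estimate for $L$. They
therefore do not improve the bounded-entry constructions of \cite{FNS,KS}. Poor
conditioning is in fact necessary when $m=o(s\log(d/s))$.

To see this, let $A$ have rank $m$ and condition number $K$, with
$\mu=\mu_s(A)>0$. Put $r=\lfloor s/2\rfloor$, and let $R\ge\mu$ be the quadratic
mean of the column norms. At least half of the $2^r\binom dr$ vectors with $r$
entries $\pm1$ and all other entries zero satisfy $\|A\bx\|\le\sqrt{2r}\,R$. Their
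images are $\mu$-separated, so comparing volumes gives
$(d/r)^r\le(4\sqrt r\,R/\mu)^m$. If $\sigma$ is the least singular value of $A$,
then $R^2\le mK^2\sigma^2/d$ and $V_s(A)^{2/s}\ge m\sigma^2/(ed)$. Hence
\[
\frac{\mu_s(A)}{\sqrt{\gamma_s}\,V_s(A)^{1/s}}=O\big(K(r/d)^{r/m}\big).
\]
For example, let $m=2s$ and $d=s^2$, with $s$ even. The ratio is $O(s^{-1/4})$ for
matrices of bounded condition number, whereas its supremum over all matrices
tends to $1$ by Theorem~\ref{main}.
\end{rem}

\section{Small volumes and Heilbronn's problem}\label{volumes}

By \eqref{basic}, an upper bound for $\min_I\vol(A_I)/V_s(A)$ that is valid for
all $A$ is also an upper bound for $\rho^s$. By continuity it suffices to treat
matrices of rank $m$ with no zero column. For such a matrix we write
\begin{equation}\label{frame}
A=GF,\qquad G\in\GL_m(\RR),\qquad FF^\top=d\,\II_m.
\end{equation}
The columns $\bff_j$ of $F$ satisfy $\sum_j\|\bff_j\|^2=dm$, so at least $d/2$ of
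them lie in the ball of radius $\sqrt{2m}$ about the origin.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Put $\theta=11(4s/d)^{1/m}\le22(s/d)^{1/m}$. If $\theta\ge1$, the claimed bound
exceeds $1$, so assume $\theta<1$. For positive semidefinite $M$ define
\[
\psi(M)=e_s(GMG^\top)^{1/s}.
\]
The Marcus--Lopes inequality \cite{ML} states that $e_s^{1/s}$ is superadditive on
positive semidefinite matrices. Thus $\psi$ is superadditive and homogeneous of
degree one, and hence concave and monotone.

Tile $\RR^m$ by a uniformly random translate of the grid of cubes of side
$\theta$. This partitions the column indices into classes $P$, according to the
cube containing $\bff_j$. The displacement $\bz_j$ of $\bff_j$ from the centre of
its cube is uniform in $[-\theta/2,\theta/2]^m$, so
$\EE\,\bz_j\bz_j^\top=(\theta^2/12)\II_m$. Let $\overline\bff_P$ be the mean of
the columns in $P$, and write
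\[
\sum_{j\in P}\bff_j\bff_j^\top=R_P+S_P,\qquad
R_P=|P|\,\overline\bff_P\overline\bff_P^{\,\top},\qquad
0\preceq S_P\preceq\sum_{j\in P}\bz_j\bz_j^\top.
\]
Since $R_P$ has rank at most one, Cauchy--Binet gives
$\psi(R_P+\tau S_P)^s=\alpha\tau^s+\beta\tau^{s-1}$ with $\alpha,\beta\ge0$.
Therefore $\psi(R_P+S_P)\le\theta^{2(s-1)/s}\psi(R_P+\theta^{-2}S_P)$. We sum over
$P$ and use superadditivity, the bound $\sum_PR_P\preceq d\,\II_m$, and Jensen's
inequality:
\begin{equation}\label{upper}
\EE\sum_P\psi(R_P+S_P)\le\theta^{2(s-1)/s}\,\psi\Big(\frac{13d}{12}\II_m\Big)
\le\frac{13ed}{12s}\,\theta^{2(s-1)/s}\,V_s(A)^{2/s}.
\end{equation}

The cubes that meet the ball of radius $\sqrt{2m}$ lie in the ball of radius
$(\sqrt2+1)\sqrt m$, whose volume is at most $11^m$. So there are at most
$(11/\theta)^m=d/(4s)$ such cubes, and they contain at least $d/2$ columns. It
follows that the classes with $|P|\ge s$ contain at least $d/4$ columns in total.
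Let $\omega=\min_I\vol(A_I)$. For each such class,
\[
\psi(R_P+S_P)=\Big(\sum_{I\subseteq P}\vol(A_I)^2\Big)^{1/s}
\ge\binom{|P|}s^{1/s}\omega^{2/s}\ge\frac{|P|}s\,\omega^{2/s}.
\]
The left side of \eqref{upper} is thus at least $d\omega^{2/s}/(4s)$. We conclude
that
\[
\big(\omega/V_s(A)\big)^{1/s}\le\sqrt{13e/3}\;\theta^{(s-1)/s}
\le80(s/d)^{(s-1)/(sm)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Fix a norm on $\RR^m$, and let $\lambda$ be the supremum of the minimal norms of
lattices of determinant $1$. For the Euclidean norm $\lambda=\sqrt{\gamma_m}$. For
the sup-norm $\lambda=1$, by Minkowski's theorem and the example $\ZZ^m$. As in
\eqref{basic}, the infimum of the norm of $A\bx$ over nonzero $\bx\in\ZZ^d_m$ is
at most $\lambda\,(h(m,d)V_m(A))^{1/m}$.

Conversely, let $A$ attain $h(m,d)$, which is positive, and let $\Lambda$ be any
lattice of determinant $1$. By Proposition~\ref{indep} with $s=m$, there are
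$B^{(k)}\to A$ and $G_k\in\SL_m(\RR)$ with
\[
G_kB^{(k)}_I\ZZ^m\longrightarrow|\det A_I|^{1/m}\Lambda\qquad\text{for all }I.
\]
Since $V_m(G_kB^{(k)})=V_m(B^{(k)})\to V_m(A)$, the matrices $G_kB^{(k)}$ show
that the constant $\lambda\,h(m,d)^{1/m}$ cannot be lowered.

It remains to compute the stated values of $h$. All maximal minors of $\II_m$, and
of $\II_m$ with a column of ones appended, are $\pm1$. So $h(m,d)=1$ for
$d\le m+1$.

Let $m=2$ and normalize $AA^\top=\II_2$, so that $V_2(A)=\binom d2^{-1/2}$. We may
assume that no column is zero. Order the lines spanned by the columns cyclically.
Let $\theta_j$ be the angles between consecutive lines and $r_j$ the lengths of
the columns, with indices modulo $d$. Then $\sum\theta_j=\pi$ and $\sum r_j^2=2$.
The AM--GM inequality and the concavity of the sine give
\[
\min_I|\det A_I|\le\Big(\prod_{j=1}^dr_jr_{j+1}\sin\theta_j\Big)^{1/d}
\le\frac2d\sin\frac\pi d.
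\]
Equality holds for the columns $\sqrt{2/d}\,(\cos(\pi j/d),\sin(\pi j/d))^\top$.
This gives $h(2,d)$. Finally, a subspace and its orthogonal complement have the
same Pl\"ucker coordinates up to order, signs and a common factor. Hence
$h(d-2,d)=h(2,d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{heilbronn}]
Take points of $[0,1]^{m-1}$ attaining $\Delta_{s,m-1}(d)$. Then
$\Delta_{s,m-1}(d)\le\kappa_I\le m^{(s-1)/2}$, the upper estimate being Hadamard's
inequality. Lemma~\ref{simplices} gives the lower bound.

For the upper bound use \eqref{frame}, and let $\Pi$ be the product of the $s$
largest singular values of $G$. Then $\vol(A_I)\le\Pi\vol(F_I)$ and
$V_s(A)^2=\binom ds^{-1}d^se_s(GG^\top)\ge\Pi^2$. It therefore suffices to bound
$\min_I\vol(F_I)$. We pass to a cube by central projection, as in
\cite[Proposition 2.2]{Zak}.

Among the columns of norm at most $\sqrt{2m}$, at least $\lceil d/2m\rceil\ge s$
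have a coordinate of largest absolute value in the same position, say the first.
Write these columns as
$c_j\left(\begin{smallmatrix}1\\\bp_j\end{smallmatrix}\right)$, with
$|c_j|\le\sqrt{2m}$ and $\bp_j\in[-1,1]^{m-1}$. Some $s$ of the points $\bp_j$
span a simplex of volume at most $2^{s-1}\Delta_{s,m-1}(\lceil d/2m\rceil)$. For
the corresponding $I$,
\[
\vol(F_I)\le(2m)^{s/2}\sqrt m\,(s-1)!\;2^{s-1}\Delta_{s,m-1}(\lceil d/2m\rceil).
\qedhere
\]
\end{proof}

We close with the two smallest dimensions.

\begin{example}
Let $s=m=2$, so that $\gamma_2=2/\sqrt3$. Inequality \eqref{fns} reads
$\mu_2(A)^2\le2\det(AA^\top)^{1/2}$. By Theorem~\ref{exact}, the sharp inequality
for every $d\ge2$ is
\[
\mu_2(A)^2\le\frac4{\sqrt3\,d}\,\sin\frac\pi d\;\det(AA^\top)^{1/2}.
\]
The nearly extremal matrices constructed above are linear images of $d$ nearly
equally spaced vectors on a half circle. Every two of their columns generate a
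nearly hexagonal lattice.
\end{example}

\begin{example}
Let $s=m=3$. The integer matrices of Konyagin and Sudakov \cite[Theorem 1.3]{KS}
have entries $O(d^{2/3})$ and $\mu_3\ge1$, which gives
$\rho(3,3,d)\ge cd^{-2/3}$. Theorem~\ref{heilbronn} and the bounds
$cd^{-2}\log d\le\Delta_{3,2}(d)\le d^{-7/6+o(1)}$ of \cite{KPS} and \cite{CPZ}
give
\[
c\,d^{-2/3}(\log d)^{1/3}\le\rho(3,3,d)\le d^{-7/18+o(1)}.
\]
The bound $\Delta_{3,2}(d)\ge cd^{-2+\eta}$, for some $\eta>0$, in the recent
preprint \cite{OAI} raises the left side to $cd^{-2/3+\eta/3}$. We do not
determine the true exponent. By Theorem~\ref{heilbronn}, doing so is equivalent
to determining the exponent in Heilbronn's triangle problem.
\end{example}

\begin{thebibliography}{FSSZ22}

\bibitem[Cas97]{Cas}
J.~W.~S. Cassels.
\newblock {\em An Introduction to the Geometry of Numbers}.
\newblock Springer, 1997.

\bibitem[CPZ24]{CPZ}
A.~Cohen, C.~Pohoata, and D.~Zakharov.
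\newblock Lower bounds for incidences.
\newblock arXiv:2409.07658, 2024.

\bibitem[FF23]{FF}
M.~Forst and L.~Fukshansky.
\newblock On a new absolute version of Siegel's lemma.
\newblock arXiv:2308.05827, 2023.

\bibitem[FGK20]{FGK}
L.~Fukshansky, P.~Guerzhoy, and S.~K\"uhnlein.
\newblock On sparse geometry of numbers.
\newblock arXiv:2008.01862, 2020.

\bibitem[FNS19]{FNS}
L.~Fukshansky, D.~Needell, and B.~Sudakov.
\newblock An algebraic perspective on integer sparse recovery.
\newblock {\em Appl. Math. Comput.}, 340:31--42, 2019.
\newblock Statements are cited from arXiv:1801.01526.

\bibitem[FR13]{FR}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"auser, 2013.

\bibitem[FSSZ22]{FSSZ}
A.~Ferber, A.~Sah, M.~Sawhney, and Y.~Zhu.
\newblock Sparse recovery properties of discrete random matrices.
\newblock arXiv:2203.06115, 2022.

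\bibitem[Kne57]{Kne}
M.~Kneser.
\newblock Klassenzahlen definiter quadratischer Formen.
\newblock {\em Arch. Math.}, 8:241--250, 1957.

\bibitem[Kon18]{Kon}
S.~V. Konyagin.
\newblock On the recovery of an integer vector from linear measurements.
\newblock {\em Math. Notes}, 104:859--865, 2018.

\bibitem[KPS82]{KPS}
J.~Koml\'os, J.~Pintz, and E.~Szemer\'edi.
\newblock A lower bound for Heilbronn's problem.
\newblock {\em J. London Math. Soc. (2)}, 25:13--24, 1982.

\bibitem[KS19]{KS}
S.~Konyagin and B.~Sudakov.
\newblock An extremal problem for integer sparse recovery.
\newblock arXiv:1904.08661, 2019.

\bibitem[Lef08]{Lef}
H.~Lefmann.
\newblock Distributions of points in $d$ dimensions and large $k$-point simplices.
\newblock {\em Discrete Comput. Geom.}, 40:401--413, 2008.

\bibitem[ML57]{ML}
M.~Marcus and L.~Lopes.
\newblock Inequalities for symmetric functions and Hermitian matrices.
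\newblock {\em Canad. J. Math.}, 9:305--312, 1957.

\bibitem[MS13]{MS}
J.~Marklof and A.~Str\"ombergsson.
\newblock Power-law distributions for the free path length in Lorentz gases.
\newblock arXiv:1310.0328, 2013.

\bibitem[Ope26]{OAI}
OpenAI.
\newblock A power improvement in the Heilbronn triangle lower bound.
\newblock Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Shi71]{Shi}
G.~Shimura.
\newblock {\em Introduction to the Arithmetic Theory of Automorphic Functions}.
\newblock Princeton University Press, 1971.

\bibitem[Wu87]{Wu}
P.~Y. Wu.
\newblock Products of nilpotent matrices.
\newblock {\em Linear Algebra Appl.}, 96:227--232, 1987.

\bibitem[Zak22]{Zak}
D.~Zakharov.
\newblock Upper bounds for Heilbronn's triangle problem in higher dimensions.
\newblock arXiv:2211.15715, 2022.

\end{thebibliography}

\end{document}
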